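Claude

*Autonomous unpublished manuscript*

PAPER

# Confidence Level of the KL-UCB-SC Index: Two Components, Three Components, and a Sharp Pseudo-Count

**SUMMARY** The policy KL-UCB-SC for budgeted bandits adds a reward divergence and a cost divergence, yet keeps the threshold that KL-UCB uses for one divergence. We ask whether the resulting index is still an upper confidence bound at the nominal level. For independent bounded rewards and costs, we prove that the index with threshold $\delta$ underestimates the reward per cost with probability at most $Ce^{-\delta}$, where $C$ is an absolute constant. No such constant exists for the confidence region that defines the index, or for the index built from three divergences. We then add $b$ fictitious best-case observations. The bound $e^{-\delta}$ holds for every number of divergences if and only if $b\ge b^*=0.5422\ldots$, where $\int_{b^*}^{b^*+1}\ln x\,dx=0$. The additive term of the regret is independent of the number of divergences for $b\ge b^*$ and can be exponential in it for $b<b^*$.

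**key words:** *budgeted multi-armed bandits, confidence bound, likelihood ratio, regret analysis*

## 1. Introduction

An optimistic bandit policy plays the action with the largest upper confidence bound. For KL-UCB [7] this description is literal. By Hoeffding's inequality [6], the index computed from $n$ samples with threshold $\delta$ falls below the true mean with probability at most $e^{-\delta}$.

In *budgeted multi-armed bandits* [2], an action has a random reward with mean $\mu$ and a random cost with mean $\tau$, and its value is $\mu/\tau$. Watanabe, Komiyama, Nakamura and Kudo [1] proposed KL-UCB-SC, whose index is $\phi(\hat\mu_n,\hat\tau_n,\delta/n)$ with $\delta=\ln t$ in round $t$. Here

$$\Phi(x,y,\eta)=\{(\mu',\tau'):d(x,\mu')+d(y,\tau')\le\eta\},\qquad \phi(x,y,\eta)=\sup_{\Phi(x,y,\eta)}\mu'/\tau',$$

and $d$ is the Bernoulli Kullback–Leibler divergence. They proved asymptotic optimality for Bernoulli rewards and costs. Their analysis compares the index with a value slightly below $\mu/\tau$, so it does not address the following question.

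> Two divergences have been added and the threshold has not been raised. Does the index still fall below $\mu/\tau$ with probability $O(e^{-\delta})$? Can further divergences be added in the same way?

The second part arises whenever a cost is itemized or a reward comes from several sources. Wilks's theorem [14] suggests that any number of divergences can be added, because only one scalar is being bounded. We show that, uniformly in the sample size, this holds for two divergences and fails for three.

### 1.1 Contributions

- We prove that the unmodified KL-UCB-SC index underestimates with probability at most $Ce^{-\delta}$, for all sample sizes and all independent bounded rewards and costs (Theorem 1).
- We show that the corresponding statement is false for the region $\Phi$, and false for the index with three components (Theorem 2).
- We determine exactly which pseudo-counts give the bound $e^{-\delta}$ for every number of components (Theorem 3).
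- We show that the same pseudo-count separates a dimension-free regret bound from regret that is exponential in the dimension (Theorem 4).

## 2. Related Work

Policies for random costs include UCB-BV [2], budgeted Thompson sampling [3], the policies of Cayci et al. [4] and $\omega$-UCB [5]. The optimistic policies among them combine two separate confidence intervals. The analysis in [1] factorizes an expectation over rewards and costs and thus uses their independence. We assume independence explicitly.

Sums of divergences also occur in structured and combinatorial bandits [8]–[10]. The thresholds there grow with the number of summands; ESCB [9] uses $\ln t+4m\ln\ln t$ for $m$ summands. Those works let the sample size of each summand be chosen adaptively, whereas our components are sampled together. Finite-sample bounds for multinomials [11], [12] also grow with the dimension. The boundary crossing bounds of Maillard [13] have constants that depend on the parameter set.

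In statistical terms, $\phi$ is a profile likelihood limit for a ratio of two proportions. Our parametrization of the constrained estimate is of the kind used by Thomas and Grunkemeier [15]. Likelihood methods have been known to fail with many nuisance parameters since Neyman and Scott [16]. Zhang and Combes [17] found regret exponential in the dimension for Thompson sampling.

The closest result is due to Ming, Ramdas, Shen, Wang and Waudby-Smith [18]; see also Zhu and Duchi [19]. They proved the tail bound $e^{-\delta}$ for the one-sample nonparametric likelihood ratio. The extension to heterogeneous means in [18] pools all observations into one likelihood. KL-UCB-SC fits each component separately, and Theorem 2 shows that the same bound is false for such statistics in general.

Our Lemma 3 adapts the symmetric-polynomial argument of [18]. We also use the convex hinge comparison familiar from Bentkus [20] and the arcsine mixture of Krichevsky and Trofimov [21].

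## 3. Problem Settings

There are $K$ actions and $m$ components. The components are divided into reward components $\mathcal R$ and cost components $\mathcal C$. They have known weights $w_s\ge0$ that sum to one on each of these two sets. For $q\in[0,1]^m$ let

$$\mu(q)=\sum_{s\in\mathcal R}w_s(1-q_s),\qquad \tau(q)=\sum_{s\in\mathcal C}w_sq_s .$$

Choosing action $i$ reveals a fresh random vector $Y\in[0,1]^m$ with independent coordinates and mean $p_i\in[0,1)^m$. The law of $Y$ depends only on $i$. The player receives $\mu(Y)$ and pays $\tau(Y)$, so zero is the best value of every coordinate. The model of [1] is the case $m=2$.

Write $\mu_i=\mu(p_i)$, $\tau_i=\tau(p_i)$ and $\rho_i=\mu_i/\tau_i$, and assume $\tau_{\min}=\min_i\tau_i>0$. The action $i^*$ with the largest ratio is assumed unique, and its parameters carry an asterisk. Let $\Delta_i=\rho^*-\rho_i$.

Let $N_i(t)$ count the choices of $i$ before round $t$, and let $T(B)$ be the first round in which the total cost exceeds the budget $B$. As in [1], the regret is

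$$\tilde R(B)=\sum_{i\ne i^*}\tau_i\Delta_i\,\mathbb E[N_i(T(B))].$$

We omit $i$ when only one action is involved. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 4. Policy KL-UCB-SC($b$)

Fix a pseudo-count $b\ge0$. Given observations $Y_1,\dots,Y_n$ of an action, put

$$n_b=n+b,\qquad \hat y_n=\frac1{n_b}\sum_{k=1}^nY_k .$$

This is the empirical mean after $b$ fictitious zero vectors have been added. For $a\in[0,\infty)^m$ and $c\ge0$ define

$$L(y;a,c)=\min\Big\{\sum_{s=1}^m d(y_s,q_s):q\in[0,1]^m,\ a\cdot q\le c\Big\}.$$

The function $L$ is jointly convex in $(y,c)$.

Let $a(r)$ have entries $w_s$ on $\mathcal R$ and $rw_s$ on $\mathcal C$. Its entries sum to $1+r$, and $\mu(q)\ge r\tau(q)$ is equivalent to $a(r)\cdot q\le1$. The index is

$$u_n(\delta)=\sup\{r\ge0:n_bL(\hat y_n;a(r),1)\le\delta\}.$$

Since divergence balls are compact,

$$u_n(\delta)<r\iff n_bL(\hat y_n;a(r),1)>\delta. \tag{1}$$

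In round $t$, KL-UCB-SC($b$) chooses an action that maximizes $U_i(t)=u_{i,N_i(t)}(\ln t)$. Untried actions have index $\infty$. For $m=2$ and $b=0$ we have $u_n(\delta)=\phi(\hat\mu_n,\hat\tau_n,\delta/n)$, and the policy is KL-UCB-SC.

## 5. Analytical Results

Sections 5.1 and 5.2 treat $b=0$. Section 5.3 finds the critical pseudo-count, and Sect. 5.4 turns to regret. The longer proofs are in the appendices.

### 5.1 Upper Bound for Two Components

Let $\mu,\tau\in(0,1)$ and $\rho=\mu/\tau$. Define the convex function

$$f(x,y)=\min\{d(x,\mu')+d(y,\tau'):(\mu',\tau')\in[0,1]^2,\ \mu'\ge\rho\tau'\}.$$

**Lemma 1.** *For independent Bernoulli rewards and costs, all $n\ge1$ and all $\delta>0$,*
$$\Pr\{nf(\hat\mu_n,\hat\tau_n)\ge\delta\}\lesssim e^{-\delta}.$$

*Proof.* See Appendix B. □

**Theorem 1.** *There is an absolute constant $C$ such that, for all independent rewards and costs in $[0,1]$ with means $\mu,\tau\in(0,1)$, all $n\ge1$ and all $\delta>0$,*
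$$\Pr\{\exists k\ge n:\ \phi(\hat\mu_k,\hat\tau_k,\delta/n)<\mu/\tau\}\le Ce^{-\delta}.$$

*Proof.* We may assume $\delta>1$. The function $F=(nf-\delta+1)_+$ is convex, and the event implies $F(\hat\mu_k,\hat\tau_k)\ge1$ for some $k\ge n$. Sample means form a reverse martingale, so Doob's inequality bounds the probability by $\mathbb E[F(\hat\mu_n,\hat\tau_n)]$.

Round every reward and cost independently to $\{0,1\}$, preserving its conditional mean. By Jensen's inequality, this does not decrease the expectation. The rounded variables are independent Bernoulli variables, so Lemma 1 gives $\mathbb E[F]\lesssim\int_{\delta-1}^\infty e^{-x}dx=e^{1-\delta}$. □

### 5.2 Lower Bounds for the Region and for Three Components

The obvious route to Theorem 1 would be to show that $\Phi$ contains $(\mu,\tau)$ with the required probability. That statement is false, and so is the extension of Theorem 1 to three components.

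**Theorem 2.**

*(a) For independent Bernoulli$(1/2)$ rewards and costs, all large $n$ and $\delta=n\ln2$,*
$$\Pr\{(\mu,\tau)\notin\Phi(\hat\mu_n,\hat\tau_n,\delta/n)\}\gtrsim\sqrt{\ln\delta}\;e^{-\delta}.$$

*(b) Let $b=0$. Take one reward component and two equally weighted cost components, all Bernoulli$(1/3)$. Along a sequence of pairs $(n,\delta)$ with $\delta\to\infty$,*
$$\Pr\{u_n(\delta)<\rho\}\gtrsim\frac{\delta^{1/4}}{\ln\delta}\,e^{-\delta}.$$

*Proof.* See Appendix C. □

Informally, the difference between two and three components comes from samples in which nearly every observation takes its worst value. On such samples, minimizing over the nuisance parameters barely reduces the sum of divergences, so the statistic has $m$ degrees of freedom locally. The tail of $\chi^2_m/2$ is $O(e^{-\delta})$ only for $m\le2$.

### 5.3 Sharp Pseudo-Count for Any Number of Components

Let $b^*=0.5422\ldots$ be the unique root of

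$$\int_b^{b+1}\ln x\,dx=(1+b)\ln(1+b)-b\ln b-1=0 .$$

For $z\in[0,1]^n$, let $A_r(z)$ be the average of $\prod_{k\in I}z_k$ over all $r$-element subsets $I$ of the coordinates, with $A_0=1$. Put

$$Q_\xi(z)=\sum_{r=0}^n\frac{\xi^r}{r!}A_r(z).$$

The constant $b^*$ enters through the following deterministic inequality.

**Lemma 2.** *If $b\ge b^*$, then for all $\xi\ge0$ and $z\in[0,1]^n$,*
$$\min_{q\in[0,1]}\Big\{n_b\,d\Big(\frac{\sum_kz_k}{n_b},q\Big)+\xi q\Big\}\le\ln Q_\xi(z).$$

*Proof.* See Appendix D. □

**Lemma 3.** *Let $Z_s\in[0,1]^n$ list the $n$ observations of component $s$, and let $a\in[0,\infty)^m$. Define $M(\xi)=e^{-\xi a\cdot p}\prod_sQ_{\xi a_s}(Z_s)$. For every $\delta>0$,*
$$\Pr\{\exists\xi\ge0:M(\xi)\ge e^\delta\}\le e^{-\delta}.$$

*Proof.* See Appendix E. □

**Lemma 4.** *For each $b<b^*$ there are constants $0<p<c<1$ and $0<g<G$ with the following property. Let an action have constant reward one and $k$ equally weighted Bernoulli$(p)$ cost components. There is an event $E_k$ of probability $e^{-gk-o(k)}$, determined by the first observation, on which $u_1(\delta)<1/c$ for all $\delta<Gk$.*

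*Proof.* See Appendix F. □

**Theorem 3.**

*(a) Let $b\ge b^*$. For all $m$ and $n$, all distributions of Sect. 3, all $a\in[0,\infty)^m$ and all $\delta>0$,*
$$\Pr\{n_bL(\hat y_n;a,a\cdot p)\ge\delta\}\le e^{-\delta}. \tag{2}$$
*In particular, $\Pr\{u_n(\delta)<\rho\}\le e^{-\delta}$.*

*(b) Let $b<b^*$. There are $\eta>0$ and a sequence of instances and thresholds $\delta\to\infty$ such that $\Pr\{u_1(\delta)<\rho\}\ge e^{-(1-\eta)\delta}$.*

*Proof.* (a) If $a\cdot p=0$, the statistic vanishes almost surely. Otherwise Slater's condition holds, and Lagrange duality gives a data-dependent $\xi\ge0$ with

$$n_bL(\hat y_n;a,a\cdot p)=\sum_s\min_q\{n_bd(\hat y_{n,s},q)+\xi a_sq\}-\xi a\cdot p .$$

By Lemma 2 the right side is at most $\ln M(\xi)$, so Lemma 3 proves (2). The last claim follows from (1), because $a(\rho)\cdot p=1$.

(b) In Lemma 4 we have $\rho=1/p>1/c$. Take $\delta=Gk-1$ and any $0<\eta<1-g/G$. □

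**Remark 1.** The same proof gives (2) when the components have different fixed sample sizes $n_s$ and the $s$th divergence has weight $n_s+b$. It therefore applies to differences of means and to stratified means.

### 5.4 Regret Bounds

Let $D_i(\epsilon)=L(p_i;a(\rho^*),1+\epsilon)$, which is positive for $\epsilon<\tau_i\Delta_i$. For $m=2$, $D_i(0)$ is the constant $D_i$ of [1]. Throughout this subsection,

$$0<\epsilon<\tfrac12\min\Big\{1,\min_{i\ne i^*}\tau_i\Delta_i\Big\},\qquad \gamma=\frac{\epsilon\tau^*}{1+\rho^*}.$$

**Lemma 5.** *Let $b\ge b^*$ and run KL-UCB-SC($b$) without a budget. For $i\ne i^*$ and $T\ge1$,*
$$\mathbb E[N_i(T)]\le\frac{\ln T}{(1-\epsilon)D_i(2\epsilon)}+\frac{9+2b}{\gamma^4}.$$

*Proof.* See Appendix G. □

**Theorem 4.**

*(a) For $b\ge b^*$, every $m$ and every $B>0$,*
$$\tilde R(B)\le\sum_{i\ne i^*}\tau_i\Delta_i\left(\frac{\ln\lceil2B/\tau_{\min}\rceil}{(1-\epsilon)D_i(2\epsilon)}+\frac{9+2b}{\gamma^4}+\frac2{\tau_{\min}^2}\right).$$

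*(b) For each $b<b^*$ there are $\eta>0$, two-action instances with $m\to\infty$ and fixed $\mu_i,\tau_i$, and budgets $B_m=e^{\Theta(m)}$ such that KL-UCB-SC($b$) has regret at least $B_m^\eta$. On the same instances and budgets, KL-UCB-SC($b^*$) has regret $O(1)$.*

*Proof.* (a) Let $T_0=\lceil2B/\tau_{\min}\rceil$. On every run, $N_i(T(B))\le N_i(T_0)+(T(B)-T_0)_+$. For $t\ge T_0$, the Azuma–Hoeffding inequality gives $\Pr\{T(B)>t\}\le e^{-t\tau_{\min}^2/2}$. Hence $\mathbb E[(T(B)-T_0)_+]\le2/\tau_{\min}^2$, and Lemma 5 completes the bound.

(b) Let action 1 be the action of Lemma 4, with $m=k+1$. Let action 2 have reward one and all cost components equal to $c$. Action 2 is suboptimal, and its index is always at least $1/c$. On $E_k$, action 1 is therefore chosen only once before round $e^{Gk}$.

Take $B_m=ce^{Gk}/2$. For large $k$, on $E_k$ the game ends before that round, after at least $(B_m-1)/c-1$ choices of action 2. Thus $\tilde R(B_m)\ge B_m^{1-g/G-o(1)}$.

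For a fixed admissible $\epsilon$, convexity gives $D_2(2\epsilon)\ge k\,d(c,(1+2\epsilon)p)$. Since $\ln B_m=O(k)$, part (a) proves the last claim. □

The function $D_i(\cdot)$ is finite and convex near zero, so $D_i(2\epsilon)=D_i(0)-O(\epsilon)$. Choosing $\epsilon=(\ln B)^{-1/5}$ gives the following.

**Corollary 1.** *For $b\ge b^*$ and every fixed instance,*
$$\tilde R(B)\le\sum_{i\ne i^*}\frac{\tau_i\Delta_i}{D_i(0)}\ln B+O\big((\ln B)^{4/5}\big).$$

For $m=2$, the pseudo-count thus preserves the optimal constant of [1]. The remainder proved there is $O((\ln B)^{6/7})$.

### 5.5 Comparison with Other Bounds

Applying Hoeffding's inequality to each of $m$ independent one-sided divergences bounds the underestimation probability by

$$e^{-\delta}\sum_{k<m}\frac{\delta^k}{k!}.$$

For $m=2$ this is $(1+\delta)e^{-\delta}$. Theorem 1 replaces $1+\delta$ by a constant, and Theorem 2(a) shows that no coverage bound for $\Phi$ can do so. For large $m$, the displayed bound is small only when $\delta\gtrsim m$. Theorem 3 gives error probability $\alpha$ at $\delta=\ln(1/\alpha)$ for every $m$, after moving each empirical mean by at most $b^*/(n+b^*)$.

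## 6. Conclusion and Future Work

Merging reward and cost uncertainty as KL-UCB-SC does loses at most a constant factor in error probability. With a third component the loss is unbounded. A pseudo-count removes it in all dimensions exactly when the pseudo-count is at least $b^*$.

We have not determined the best constant in Theorem 1, and our proof does not give a small one. The Bernoulli example $n=1$, $\mu=\tau=1/2$, $\delta\uparrow\ln4$ shows that $C\ge1$. We conjecture that Lemma 1 holds with constant one. The exact order of the loss for $b=0$ and fixed $m\ge3$ also remains open.

## Appendix A: Standard Inequalities

Let $v(x)=x(1-x)$, and let $S$ be binomial with parameters $n$ and $p$.

**Fact 1** ([6]). *We have $\Pr\{S\ge ny\}\le e^{-nd(y,\min\{p,y\})}$ and $\Pr\{S\le nx\}\le e^{-nd(x,\max\{p,x\})}$. The mean of $n$ i.i.d. variables in $[0,1]$ deviates from its expectation by at least $h$ in a given direction with probability at most $e^{-2nh^2}$.*

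**Fact 2** (Stirling's formula). *If $nx\in\{0,\dots,n\}$, then $\Pr\{S=nx\}\asymp(1+nv(x))^{-1/2}e^{-nd(x,p)}$.*

**Fact 3** (Pinsker and Hellinger bounds). *We have $d(q,p)\ge2(q-p)^2$ and $d(q,p)\ge(\sqrt q-\sqrt p)^2$.*

**Fact 4** (Moderate deviations [22, Chap. VII]). *If $p=1/2$, $n$ is large and $1\le h\le n^{0.3}$, then $\Pr\{S/n>1/2+\sqrt{h/(2n)}\}\gtrsim h^{-1/2}e^{-h}$.*

## Appendix B: Proof of Lemma 1

We first bound a sum that appears in several cases below.

**Lemma 6.** *Suppose that distinct points of $\mathcal Q\subset[0,1]$ are at least $1/(2n)$ apart. For every $p\in(0,1)$,*
$$\sum_{q\in\mathcal Q}(1+nv(q))^{-1/2}e^{-nd(q,p)/2}\lesssim1 .$$

*Proof.* By the symmetry $(q,p)\mapsto(1-q,1-p)$, it suffices to sum over $q\le1/2$. For an integer $r\ge0$, at most $4r+3$ points satisfy $r\le\sqrt{nq}<r+1$. By Fact 3, each contributes $\lesssim(1+r)^{-1}e^{-h_r^2/2}$, where $h_r$ is the distance from $\sqrt{np}$ to $[r,r+1]$. Finally, $\sum_re^{-h_r^2/2}\lesssim1$. □

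*Proof of Lemma 1.*

**Step 1: the edges.** Consider the lattice points $(x,y)=(j/n,k/n)$ with $nf\ge\delta$. Those in any one row or column have total probability at most $e^{-\delta}$. To see this, apply Fact 1 to both coordinates at the point with the largest $x$ in the row, or the smallest $y$ in the column. The pair $(\max\{\mu,x\},\min\{\tau,y\})$ is feasible in the definition of $f$, which gives the claim.

We may therefore discard the edges of the square. Since $f=0$ when $x\ge\rho y$, the remaining set $\mathcal A$ of lattice points lies in

$$\Omega=\{(x,y)\in(0,1)^2:x<\rho y\}.$$

**Step 2: the minimizer.** For $(x,y)\in\Omega$ there is a unique $\lambda\in(0,y)$ such that

$$\mu'=\frac{x+\lambda}{1+\lambda},\qquad\tau'=\frac{y-\lambda}{1-\lambda}$$

satisfy $\mu'=\rho\tau'$. Indeed, $\mu'-\rho\tau'$ is strictly increasing in $\lambda$ and changes sign on $[0,y]$. We have

$$1-x=(1+\lambda)(1-\mu'),\qquad1-y=(1-\lambda)(1-\tau'). \tag{A·1}$$

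Thus $\frac{1-x}{1-\rho\tau'}+\frac{1-y}{1-\tau'}=2$, so $\tau'$ and $\mu'$ are increasing in both $x$ and $y$.

Expanding the logarithms gives, for all $\mu_1,\tau_1\in(0,1)$,

$$\begin{aligned}d(x,\mu_1)+d(y,\tau_1)={}&d(x,\mu')+d(y,\tau')+(1+\lambda)d(\mu',\mu_1)\\&+(1-\lambda)d(\tau',\tau_1)+\lambda\ln\frac{\mu_1}{\rho\tau_1}.\end{aligned} \tag{A·2}$$

Hence $f(x,y)=d(x,\mu')+d(y,\tau')$. With $\mu',\tau'$ held fixed, the right side is a smooth majorant of the convex function $f$ and touches it at $(x,y)$. Therefore

$$-\partial_xf=\ln\frac{(1+\lambda)\mu'}{x}>0,\qquad\partial_yf=\ln\Big(1+\frac{\lambda}{(1-\lambda)\tau'}\Big)>0. \tag{A·3}$$

Apply Facts 1 and 2, and use (A·2) with $(\mu_1,\tau_1)$ equal to $(\max\{\mu,x\},\tau)$ and then to $(\mu,\min\{\tau,y\})$. For $(x,y)\in\Omega$ with $nf(x,y)\ge\delta$ this yields

$$\Pr\{\hat\mu_n\le x,\hat\tau_n=y\}\lesssim e^{-\delta}(1+nv(y))^{-1/2}e^{-n(1-\lambda)d(\tau',\tau)}, \tag{A·4}$$

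$$\Pr\{\hat\mu_n=x,\hat\tau_n\ge y\}\lesssim e^{-\delta}(1+nv(x))^{-1/2}e^{-nd(\mu',\mu)}. \tag{A·5}$$

**Step 3: the case $\rho\le1/4$.** Here $\mu'\le1/4$, so $\lambda\le1/3$ and $v(y)\ge\frac23v(\tau')$ by (A·1).

In each row that meets $\mathcal A$, take the point of $\mathcal A$ with the largest $x$. For two such points with $y_1<y_2$, monotonicity of $f$ gives $x_1\le x_2$, and hence $\tau_1'<\tau_2'$. By (A·1),

$$\lambda_2-\lambda_1\le\frac1{1-\mu_2'}-\frac1{1-\mu_1'}\le\frac{16}9\rho(\tau_2'-\tau_1')\le\tau_2'-\tau_1',$$

$$y_2-y_1=(1-\lambda_1)(\tau_2'-\tau_1')+(\lambda_2-\lambda_1)(1-\tau_2')\le2(\tau_2'-\tau_1').$$

The values of $\tau'$ are thus at least $1/(2n)$ apart. Summing (A·4) over the rows and applying Lemma 6 gives $\Pr(\mathcal A)\lesssim e^{-\delta}$.

**Step 4: the case $\rho>1/4$.** For each column $x_j=j/n$ that meets $\mathcal A$, let $y_j\in(0,1)$ be the real solution of $nf(x_j,y_j)=\delta$. Let $\lambda_j,\mu_j',\tau_j'$ be the parameters at this point. Then $y_j$, $\mu_j'$ and $\tau_j'$ increase with $j$.

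We claim that $\lambda_j$ is nondecreasing. Let $j<l$, and define $\tilde x,\tilde y$ by

$$1-\tilde x=(1+\lambda_j)(1-\mu_l'),\qquad1-\tilde y=(1-\lambda_j)(1-\tau_l').$$

A channel that turns a zero into a one with a suitable probability maps the Bernoulli parameters $(x_j,\mu_j')$ to $(\tilde x,\mu_l')$. Another such channel maps $(y_j,\tau_j')$ to $(\tilde y,\tau_l')$. By data processing,

$$d(\tilde x,\mu_l')+d(\tilde y,\tau_l')\le\delta/n .$$

If $\lambda_l<\lambda_j$, then $\tilde x<x_l<\mu_l'$ and $\tilde y>y_l>\tau_l'$. The same sum would then exceed $f(x_l,y_l)=\delta/n$. This proves the claim.

Consequently the values $\mu_j'=(x_j+\lambda_j)/(1+\lambda_j)$ are at least $1/(2n)$ apart. Two classes of columns now contribute $\lesssim e^{-\delta}$ by (A·5) and Lemma 6:

- Columns with $x_j\ge\mu_j'/2$, because $v(x_j)\ge v(\mu_j')/2$ there.
- Columns with $\mu_j'\notin[\mu/2,2\mu]$. There Fact 3 gives $d(\mu_j',\mu)\gtrsim\mu_j'$, so $e^{-nd(\mu_j',\mu)/2}\lesssim(1+nv(\mu_j'))^{-1/2}$.

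**Step 5: the remaining columns.** Let $\mathcal A'$ be the part of $\mathcal A$ in columns with $x_j<\mu_j'/2$ and $\mu_j'\in[\mu/2,2\mu]$. At a point of $\mathcal A'$ in column $j$ we have $\mu'\ge\mu_j'$. Hence

$$x<\min\{\mu'/2,\mu\},\qquad y>\lambda\ge\mu'-x>\mu'/2\ge\mu/4 .$$

In particular $\lambda/\tau'>\rho/2>1/8$, so both quantities in (A·3) are at least $\ln(9/8)$ on $\mathcal A'$.

Use the coordinates $j=nx$ and $l=n(1-y)$, and consider a lattice path along which both are nondecreasing. By convexity, the values of $nf$ at distinct points of $\mathcal A'$ on this path differ by at least $\ln(9/8)$. A geometric series gives

$$\sum_{\mathcal A'\cap\,\mathrm{path}}e^{-nf}\le9e^{-\delta}. \tag{A·6}$$

Since $x<1/2$ and $y>\mu/4$, Fact 2 gives

$$\Pr(\mathcal A')\lesssim\sum_{\mathcal A'}\frac{e^{-nf}}{\sqrt{(1+j)(1+n\mu)}}+\sum_{\mathcal A'}\frac{e^{-nf}}{\sqrt{(1+j)(1+l)}} .$$

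For the first sum, apply (A·6) to each column and sum over $j<n\mu$. The result is $\lesssim e^{-\delta}$.

For the second sum, draw $\omega$ from the Beta$(1/2,1/2)$ law. Start a path at $(0,0)$, and at each step independently increase $j$ with probability $\omega$ and $l$ otherwise. This path visits $(j,l)$ with probability

$$\frac{\Gamma(j+\frac12)\Gamma(l+\frac12)}{\pi\,j!\,l!}\asymp\frac1{\sqrt{(1+j)(1+l)}} .$$

Taking the expectation of (A·6) over the path bounds the second sum by a constant times $e^{-\delta}$. □

## Appendix C: Proof of Theorem 2

(a) For $1\le j\le n^{1/4}$ put $h_j=\delta-nd(j/n,1/2)$. This is $n$ times the binary entropy of $j/n$, so $1\le h_j\le j\ln(en)$ for large $n$.

By Fact 2, $\Pr\{\hat\mu_n=j/n\}\gtrsim j^{-1/2}e^{-\delta+h_j}$. By Facts 3 and 4, $\Pr\{nd(\hat\tau_n,1/2)>h_j\}\gtrsim h_j^{-1/2}e^{-h_j}$. When both events occur, the region misses $(\mu,\tau)$. By independence, the probability of a miss is

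$$\gtrsim e^{-\delta}\sum_{j\le n^{1/4}}\frac1{j\sqrt{\ln(en)}}\gtrsim e^{-\delta}\sqrt{\ln n}.$$

(b) Here $\rho=2$ and $a(\rho)=(1,1,1)$. Let $V=nL(\hat y_n;a(\rho),1)$ and $n=k^2$ with $k$ large. Let $j_s$ be the number of zeros in component $s$, and consider the $k^3$ outcomes with $1\le j_s\le k$ for all $s$.

Substitute $e_s=3q_s-1$. The constraints become $e_s\in[-1,2]$ and $\sum_se_s\le0$, and

$$0\le n\sum_sd(\hat y_{n,s},1/3)-V=\max_e\sum_s\big[(n-j_s)\ln(1+e_s)+j_s\ln(1-e_s/2)\big].$$

On this range, $\ln(1+e_s)\le e_s-e_s^2/6$ and $\ln(1-e_s/2)\le-e_s/2$. The maximum is therefore at most

$$\max_e\sum_s\Big[-\frac32j_se_s-\frac{n-j_s}6e_s^2\Big]\le\sum_s\frac{27j_s^2}{8(n-j_s)}\lesssim1 .$$

By Fact 2, each of these outcomes satisfies $e^V\Pr(\text{outcome})\gtrsim k^{-3/2}$. These quantities thus sum to $\gtrsim k^{3/2}$.

All these outcomes have $V=3n\ln3-O(k\ln k)$. By the pigeonhole principle, for some $\delta\asymp k^2$ the outcomes with $V\in(\delta,\delta+1]$ contribute $\gtrsim\sqrt k/\ln k$ to the sum. Hence $e^\delta\Pr\{V>\delta\}\gtrsim\sqrt k/\ln k$, and (1) completes the proof. □

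## Appendix D: Proof of Lemma 2

The exponential of the left side is convex in $z$, and $Q_\xi$ is affine in each coordinate. It therefore suffices to treat $z\in\{0,1\}^n$. Let $k$ be the number of ones. Both sides vanish when $k=0$, so assume $k\ge1$ and put $y=k/n_b<1$.

Let $h(\xi)$ be the right side minus the left side. Then $h(0)=0$. We show that $h$ first increases and then decreases, and that its limit at infinity is nonnegative.

**The left side.** Its derivative is the minimizer $q=q(\xi)$. This decreases from $y$ to $0$ and satisfies

$$k-n_bq=\xi q(1-q). \tag{A·7}$$

Put $\eta(\xi)=-\xi q'/q$. Logarithmic differentiation of (A·7) gives

$$\frac1\eta=1+\frac{q(1-y)}{(y-q)(1-q)} .$$

The right side increases with $q$, so $\eta$ increases with $\xi$.

**The right side.** Write $Q=Q_\xi(z)=\sum_{r=0}^k\beta_r\xi^r$, where $\beta_r=\binom kr/\big(r!\binom nr\big)$. The recursion $(r+1)(n-r)\beta_{r+1}=(k-r)\beta_r$ gives $nQ'-\xi Q''=kQ-\xi Q'$. Thus $u=Q'/Q$ satisfies

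$$\xi u'=nu-k+\xi u(1-u). \tag{A·8}$$

**The shape of $h$.** Let $w=h'=u-q$. Equations (A·7) and (A·8) yield

$$w'=\kappa w+(\eta-b)\frac q\xi,\qquad\kappa=\frac n\xi+1-u-q .$$

Set $W(\xi)=w(\xi)\exp(-\int_1^\xi\kappa)$. Then $W'$ has the sign of $\eta-b$. So for some $\xi_0\in[0,\infty]$, the function $W$ decreases before $\xi_0$ and increases after it.

As $\xi\to\infty$ we have $u,q\to0$ and $\kappa\to1$, so $W\to0$. It follows that $W\le0$ after $\xi_0$, and that $\{\xi>0:w(\xi)>0\}$ is an initial interval. Therefore

$$h(\xi)\ge\min\{h(0),h(\infty)\}\quad\text{for all }\xi\ge0 .$$

**The limit.** By (A·7), $\xi q\to k$. The left side of the lemma thus equals

$$k\ln\xi-\int_{n_b-k}^{n_b}\ln x\,dx+o(1).$$

The right side equals $k\ln\xi+\ln\frac{(n-k)!}{n!}+o(1)$. By concavity of the logarithm,

$$h(\infty)=\sum_{j=n-k}^{n-1}\int_b^{b+1}\ln\frac{j+x}{j+1}\,dx\ \ge\ \sum_{j=n-k}^{n-1}\frac1{j+1}\int_b^{b+1}\ln x\,dx .$$

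This is nonnegative for $b\ge b^*$. □

## Appendix E: Proof of Lemma 3

For one component with mean $p$, and with $A_{n+1}=0$,

$$\frac{d}{d\xi}\big(e^{-\xi p}Q_\xi(z)\big)=e^{-\xi p}\sum_{r=0}^n\frac{\xi^r}{r!}\big(A_{r+1}(z)-pA_r(z)\big).$$

The term $r=n$ is nonpositive. For $r<n$, let $z_{-k}$ denote $z$ without its $k$th coordinate. Then

$$A_{r+1}(z)-pA_r(z)=\frac1n\sum_{k=1}^n(z_k-p)A_r(z_{-k}).$$

The product rule now gives

$$M'(\xi)\le\sum_{s,k}(Z_{s,k}-p_s)H_{s,k}(\xi),$$

where $H_{s,k}(\xi)\ge0$ does not depend on $Z_{s,k}$.

Let $\chi(\xi)$ be the indicator that $M<e^\delta$ throughout $[0,\xi]$. Since $M$ is nondecreasing in every observation, $\chi(\xi)$ is nonincreasing in every observation. Conditionally on all observations other than $Z_{s,k}$, its covariance with $Z_{s,k}$ is therefore nonpositive. Hence $\mathbb E[M'(\xi)\chi(\xi)]\le0$.

For $R<\infty$, the quantity $1+\int_0^RM'\chi\,d\xi$ is the value of $M$ stopped at $R$ or at its first visit to $e^\delta$. It is nonnegative, and its expectation is at most one by Fubini's theorem. Thus $e^\delta\Pr\{\max_{[0,R]}M\ge e^\delta\}\le1$. Let $R\to\infty$. □

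## Appendix F: Proof of Lemma 4

Let $J=-\int_b^{b+1}\ln x\,dx>0$, and fix $0<\kappa<\min\{J,1/(1+b)\}$. Then

$$G_0:=(1+b)\,d\Big(\frac1{1+b},\kappa\Big)\ge\ln\frac1\kappa+b\ln b-(1+b)\ln(1+b)=\ln\frac1\kappa-1+J .$$

As $\sigma\downarrow0$,

$$\frac{d(\sigma,\sigma\kappa)}{\sigma}\to\ln\frac1\kappa-1+\kappa<G_0 .$$

Choose $\sigma$ with $d(\sigma,\sigma\kappa)<\sigma G_0$, and put $c=\sigma\kappa$ and $G=\sigma G_0$. By continuity, some $p\in(0,c)$ satisfies $g:=d(\sigma,p)<G$.

Let $E_k$ be the event that at least $\sigma k$ cost components of the first observation equal one. Facts 1 and 2 give $\Pr(E_k)=e^{-gk-o(k)}$.

On $E_k$, these components have estimate $1/(1+b)$. If $\mu(q)\ge\tau(q)/c$, then $\tau(q)\le c$, so the average of $q_s$ over these components is at most $\kappa$. By convexity and monotonicity of the divergence, $(1+b)\sum_sd(\hat y_{1,s},q_s)\ge\sigma kG_0=Gk$. The claim follows from (1). □

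## Appendix G: Proof of Lemma 5

Put $r=\rho^*-\epsilon>0$. As in [1], we separate underestimation of the optimal action from overestimation of action $i$. Whenever $i$ is chosen, either $U_{i^*}(t)<r$ or $U_i(t)\ge r$.

**Underestimation.** Let $a=a(r)$, so that $a\cdot p^*=1-\epsilon\tau^*$. For the optimal action define

$$V_n=n_bL(\hat y_n;a,1),\qquad V_n^0=n_bL(\hat y_n;a,a\cdot p^*).$$

If $V_n>0$, then $1<a\cdot\hat y_n\le1+\rho^*$. The function $c\mapsto L(\hat y_n;a,c)$ is convex and vanishes at $c=a\cdot\hat y_n$. Hence $V_n^0\ge(1+\gamma)V_n$.

The pseudo-count only decreases $\hat y_n$, so Fact 1 gives $\Pr\{V_n>0\}\le e^{-2n\gamma^2}$. Together with (2), this yields for $x\ge0$

$$\Pr\{V_n>x\}\le\min\{e^{-2n\gamma^2},e^{-(1+\gamma)x}\}\le e^{-n\gamma^3/2}e^{-(1+\gamma/2)x}.$$

The last step takes the geometric mean with weights $\gamma/4$ and $1-\gamma/4$. By (1),

$$\sum_{t\ge1}\Pr\{U_{i^*}(t)<r\}\le\sum_{n\ge1}e^{-n\gamma^3/2}\sum_{t\ge1}t^{-1-\gamma/2}\le\frac6{\gamma^4}. \tag{A·9}$$

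**Overestimation.** Now let $a=a(\rho^*)$ and $D=D_i(2\epsilon)$. Suppose that $t\le T$, $N_i(t)=n\ge1$ and $U_i(t)\ge r$. Since $a\cdot q\le a(r)\cdot q+\epsilon$ for every $q$,

$$n_bL(\hat y_{i,n};a,1+\epsilon)\le\ln T. \tag{A·10}$$

For $\xi\ge0$ and $\alpha\in(0,\infty)^m$ define

$$\Psi(y;\xi,\alpha)=\sum_s\big[(1-y_s)\ln\alpha_s+y_s\ln(\alpha_s+\xi a_s)+1-\alpha_s\big].$$

The inequality $\ln z\le z-1$ gives $\sum_sd(y_s,q_s)+\xi a\cdot q\ge\Psi(y;\xi,\alpha)$ for every $q$. Equality holds when $q_s=y_s/(\alpha_s+\xi a_s)$ and $1-q_s=(1-y_s)/\alpha_s$. These equations have a solution whenever $y_s<1$. Lagrange duality therefore gives, for $c>0$ and $y\in[0,1)^m$,

$$L(y;a,c)=\max_{\xi,\alpha}\{\Psi(y;\xi,\alpha)-\xi c\}.$$

Let $(\xi_0,\alpha_0)$ attain this maximum for $y=p_i$ and $c=1+2\epsilon$. Since $D>0$, we have $\xi_0>0$. Put $\xi=(1-\epsilon)\xi_0$ and $\alpha=(1-\epsilon)\alpha_0+\epsilon\mathbf 1$. The objective is concave in $(\xi,\alpha)$ and vanishes at $(0,\mathbf 1)$, so its value at this point is at least $(1-\epsilon)D$. It follows that

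$$L(\hat y_{i,n};a,1+\epsilon)\ge(1-\epsilon)D+\xi\epsilon+\theta\cdot(\hat y_{i,n}-p_i),$$

where $\theta_s=\ln(1+\xi a_s/\alpha_s)\in[0,\xi a_s/\epsilon]$.

The variable $\theta\cdot Y$ lies in $[0,\xi(1+\rho^*)/\epsilon]$. Relative to this range, the margin $\xi\epsilon$ is $\epsilon^2/(1+\rho^*)\ge\gamma^2$, and the shift caused by the pseudo-count is at most $b/n$. For $n\ge2b/\gamma^2$, Fact 1 thus gives

$$\Pr\{L(\hat y_{i,n};a,1+\epsilon)<(1-\epsilon)D\}\le e^{-n\gamma^4/2}.$$

The expected number of $n\ge1$ that satisfy (A·10) is therefore at most

$$\frac{\ln T}{(1-\epsilon)D}+\frac{2b}{\gamma^2}+\frac2{\gamma^4}.$$

Action $i$ is chosen at most once with each value of $N_i(t)$. Adding its first choice and (A·9), and using $\gamma\le1$, proves the lemma. □
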